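# On the Elasticity of Positive Definite Time Warping Kernels: Tight Bounds for Corridors and Regularizing Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marteau and Gibet obtain positive definite time warping kernels by adding a regularizing term to a sum over alignments, and make them cheap by confining the alignments to a corridor. This paper determines how much elasticity these two devices cost. Consider series of length $n$ and a corridor of radius $w\le n/19$. The best normalized similarity that a positive definite kernel respecting the corridor can guarantee between a series and its warps of amplitude $s$ is
$$\exp\Big(-\Theta\big(4^{\log^* w}\,n s^2/w^3\big)\Big),$$
for all $s$ up to a constant multiple of $w/2^{\log^* w}$, where $\log^*$ is the iterated logarithm. The bound is attained on symbolic data by a new recursive kernel, which costs $O(nw)$ and is positive definite for every local kernel. Furthermore, any weighted sum of alignments that a lock-step regularizing term makes positive definite for all local kernels is dominated by $n$ times that term, and the factor $n$ is optimal. With nonnegative weights, such kernels have an exponentially small margin on a simple warping-invariant task.

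**Index Terms.** Dynamic Time Warping, Recursive kernel, Corridor, Definiteness, Lower bound, Iterated logarithm.

## 1 Introduction

Dynamic Time Warping (DTW) is useful because it ignores changes in the speed at which a signal is played. In practice it is restricted to a corridor of radius $w$ around the diagonal [2]. The restriction reduces the cost to $O(nw)$, and every warp of amplitude at most $w$ remains free. Kernel machines, however, need a positive definite (p.d.) similarity, and one may ask how much of this behavior a p.d. kernel can keep.

Marteau and Gibet [1] proposed the Recursive Edit Distance Kernels (REDK), whose DTW instance is known as KDTW. Two features distinguish their construction. A regularizing term gives definiteness for every p.d. local kernel, and definiteness survives the restriction to a symmetric corridor, so that a corridor of fixed radius gives linear time. Their analysis does not measure the elasticity that remains. The contributions of the present paper are as follows.

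1. We prove that every p.d. kernel respecting a corridor loses a factor $\exp(-\Omega(4^{\log^* w}ns^2/w^3))$ on some warp of amplitude $s$ of a binary series. No form is assumed for the kernel.
2. We construct a recursive kernel whose exponent has the same order, including the factor $4^{\log^* w}$.
3. We show that the regularization scheme of [1] stays exponentially far from this optimum, whatever the corridor and the nonnegative path weights.
4. We show that the recursion displayed in [1] is indefinite for the Gaussian local kernel. It differs from the kernel that the proof in [1] treats, which is p.d.

Section 2 reviews related works and Section 3 fixes the notation. Section 4 states the bounds and the construction, Section 5 draws the consequences for classification, and Section 6 concludes. Appendix A establishes the indefiniteness, and Appendix B contains the proofs of the main results.

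## 2 Related works

The theory of alignment kernels has mostly asked whether a given formula is definite. Cuturi et al. [3] showed that the sum over all alignments is p.d. when $k/(1+k)$ is, $k$ being the local kernel. Blondel et al. [5] showed that the Gaussian kernel fails this condition. Tanaka, whose 2026 work we know through [6], proved that the condition is necessary for definiteness on words of all lengths. Cho and Jang [6] found two series on which the Gaussian alignment kernel violates the Cauchy–Schwarz inequality. These negative results concern the sum without a regularizing term.

Definite kernels with a reduced search space have been obtained with a triangular window [4] and with the regularizing term of [1], which was later applied to sparse sets of paths [7] and to neural architectures [8]. The diagonal dominance of alignment kernels has long been observed [9], [1]. We know of no earlier bound on the elasticity of all p.d. kernels that respect a corridor, or of all kernels regularized as in [1].

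Our proofs borrow ideas from other fields.

* Warps under the maximum displacement are closely related to Kalton's interlaced graphs, which do not embed uniformly well into any reflexive space [10]. That theorem is qualitative, whereas we need a sharp finite inequality. Comparing small moves in many coordinates with large moves in a few is the principle of metric cotype [11].
* Recursing from the points of an interval to their scales is the method of private and replicable median algorithms [12], [13], [14]. Lifting a hard instance along a random branch of a tree appears in the lower bound of Bun et al. [13]. We adapt both ideas so that the losses, accumulated over all levels of the recursion, stay bounded.
* Our kernel uses tensor features, as in [15], and a deletion weight that compares consecutive samples, as in the Time Warp Edit Distance [16].
* The factor $n$ comes from a coloring argument in the manner of Hoffman [17].

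## 3 Notations and mathematical backgrounds

### 3.1 Kernels and definiteness

A real symmetric kernel is p.d. if all its Gram matrices are positive semidefinite. We write $K\preceq K'$ if $K'-K$ is p.d. When $K$ has a positive diagonal, its normalization is
$$\hat K(A,B)=K(A,B)\big/\sqrt{K(A,A)K(B,B)}.$$

**Definition 3.1.** A *local kernel* on a set $X$ with at least two elements is a p.d. kernel $k$ with values in $[0,1]$ and $k(x,x)=1$. The *symbolic* kernel is $k(x,y)=\mathbf 1[x=y]$. For series $A,B\in X^n$ we write $k_{ij}=k(A_i,B_j)$.

The symbolic kernel is the limit of the Gaussian kernel $e^{-\nu\|x-y\|^2}$ when the stiffness $\nu$ grows, or when distinct sample values move apart.

Let $\mathrm{tw}(0)=1$ and $\mathrm{tw}(h+1)=2^{\mathrm{tw}(h)}$. Then $\log^* w$ is the least $h$ such that $\mathrm{tw}(h)\ge w$. The parameters $n,w,s$ are positive integers.

### 3.2 Corridors and tolerance to warping

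An *alignment path* goes from $(1,1)$ to $(n,n)$ by steps $(1,0)$, $(0,1)$ and $(1,1)$. The *corridor* of radius $w$ consists of the cells $(i,j)$ with $|i-j|\le w$. A *run* of a series is a maximal block of equal consecutive samples.

**Definition 3.2.** Suppose that $A$ and $B$ have the same sequence of run values, and that their runs start at times $t_j$ and $t'_j$. Their *warp amplitude* is $\Delta(A,B)=\max_j|t_j-t'_j|$. For all other pairs, $\Delta(A,B)=\infty$.

We have $\Delta(A,B)\le w$ exactly when the corridor contains a path that matches equal samples only, that is, when the constrained DTW cost is zero. Indeed, such a path must leave a run of $A$ and a run of $B$ simultaneously, so it visits every cell $(t_j,t'_j)$. Conversely, each pair of corresponding runs can be crossed with $i-j$ varying monotonically.

**Definition 3.3.** A kernel $K$ on $X^n$ with a positive diagonal is *$w$-confined* if $K(A,B)=0$ whenever $\Delta(A,B)>w$. Its *tolerance* at amplitude $s$ is
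$$\tau_s(K)=\inf\{\hat K(A,B):\Delta(A,B)\le s\}.$$
We denote by $\tau^*(n,w,s)$ the supremum of $\tau_s(K)$ over all p.d. $w$-confined kernels.

Consider any sum, over the paths of the corridor, of terms that vanish as soon as the path has a cell with $k_{ij}=0$. For the symbolic local kernel this sum vanishes when $\Delta>w$, whatever the signs of the weights and their dependence on the data. Confinement therefore covers the DTW instance of REDK, whose regularizing term then vanishes unless $A=B$. It also covers the triangular kernel of [4] and all positive powers of these kernels. Without the requirement of definiteness, the similarity $\mathbf 1[\Delta\le w]$ has tolerance $1$ for every $s\le w$.

### 3.3 Regularized alignment kernels

**Definition 3.4.** A *regularized alignment kernel* is a formula $K=C+R$ with
$$C(A,B)=\sum_{\pi}c_\pi\prod_{(i,j)\in\pi}k_{ij},\qquad R(A,B)=H(k_{11},\dots,k_{nn}).\tag{1}$$
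The sum runs over the alignment paths other than the main diagonal, the $c_\pi$ are real constants, and $H$ is continuous on $[0,1]^n$. We call $R$ the *lock-step term*. The contribution of the diagonal path is counted in $R$.

Corridors of any shape are obtained by setting weights to zero. For DTW, the kernel treated in Appendix B of [1] is a positively weighted sum of the terms
$$\prod_{(i,j)\in\pi}k_{ij}+\prod_{(i,j)\in\pi}k_{ji}+\prod_{(i,j)\in\pi}k_{ii}+\prod_{(i,j)\in\pi}k_{jj}.\tag{2}$$
It has the form (1) and is p.d. for every local kernel.

## 4 Bounding the elasticity of positive definite kernels

### 4.1 The cost of a corridor - Main result

Throughout, we put
$$\Lambda=4^{\log^* w}\,\frac{ns^2}{w^3}.$$

**Theorem 4.1 (Loss of tolerance).** *Let $h=\max(0,\log^*w-5)$, $n\ge19w$ and $s\le w/2^h$. Let $K$ be a p.d. kernel on $\{0,1\}^n$ with a positive diagonal. Suppose that $\hat K(A,B)\le\varepsilon$ whenever $\Delta(A,B)>w$, where $\varepsilon\ge0$. Then*
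$$\tau_s(K)\le\varepsilon+\exp\Big(-\frac{4^hns^2}{1728\,w^3}\Big)\le\varepsilon+\exp(-2^{-21}\Lambda).$$

Confined kernels correspond to $\varepsilon=0$. The proof is given in Appendix B.1.

The exponent has three factors. A series contains about $n/w$ blocks that can be warped independently. In each block, $w/s$ small warps add up to a forbidden one, which costs $(s/w)^2$. Finally, a block with many runs admits nested warps, and each of about $\log^*w$ levels of nesting multiplies the cost by four.

### 4.2 A recursive kernel that attains the bound

Let $6\le w\le n$, $b=\lfloor w/2\rfloor$ and $M=\lfloor n/b\rfloor$. For $1\le m\le M$, the $m$-th *window* is $W_m=\{(m-1)b+1,\dots,mb\}$. For a series $A$ put $\kappa_1=0$ and $\kappa_i=k(A_{i-1},A_i)$ for $i\ge2$.

Appendix B.2 defines *cut weights* $a_m(i)\ge0$, which depend only on the $\kappa$'s and vanish outside $W_m$. Primes denote the same quantities for $B$.

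**Definition 4.2.** The kernel $K^*$ is $K^*(A,B)=G_M(n,n)$, where for $0\le m\le M$ and $i,j\ge1$
$$\begin{aligned}G_m(i,j)={}&\kappa_i\,G_m(i-1,j)+\kappa'_j\,G_m(i,j-1)\\&+\big[(1-\kappa_i)(1-\kappa'_j)k_{ij}-\kappa_i\kappa'_j\big]\,G_m(i-1,j-1)\\&+a_m(i)\,a'_m(j)\,G_{m-1}(i,j).\end{aligned}\tag{3}$$
The last term is absent for $m=0$. We set $G_0(0,0)=1$, and all other entries with $i=0$ or $j=0$ are zero.

**Theorem 4.3 (Definiteness and tolerance of $K^*$).**

*(i) For every local kernel, $K^*$ is p.d., has a positive diagonal, and is continuous in the values of the local kernel. It is evaluated in $O(nw)$ arithmetic operations and reads $k_{ij}$ only inside the corridor of radius $w$.*

*(ii) For the symbolic kernel, $K^*$ is $w$-confined. If $s\le2^{-8-\log^*w}\,w$, then $\tau_s(K^*)\ge\exp(-2^{18}\Lambda)$.*

The recursion drops each sample with a weight equal to its similarity with the previous one. It cuts each series once per window, and compares the retained samples piece by piece. The difficulty lies in the cut weights. Each series chooses them alone, and a series and its warps must choose nearly the same runs.

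**Corollary 4.4.** *For $n\ge19w$ and $s\le2^{-8-\log^*w}\,w$,*
$$\exp(-2^{18}\Lambda)\le\tau^*(n,w,s)\le\exp(-2^{-21}\Lambda).$$
*Along any sequence of parameters with $n\ge19w$, and with no restriction on $s$, we have $\tau^*\to1$ if and only if $\Lambda\to0$.*

*Proof.* The inequalities combine the two theorems. If $\Lambda\to0$, then $(2^{\log^*w}s/w)^2=\Lambda w/n\to0$, so Theorem 4.3 eventually applies and $\tau^*\to1$.

Conversely, suppose that $\tau^*\to1$. Tolerance is nonincreasing in $s$, so Theorem 4.1 at amplitude $s'=\min(s,\lfloor w/2^h\rfloor)$ gives $4^hn(s')^2/w^3\to0$. This quantity is at least $19/4$ when $s'=\lfloor w/2^h\rfloor$. Hence eventually $s'=s$, and $\Lambda\to0$. $\square$

A corridor of fixed radius therefore loses a factor exponential in $n$ on warps of a single sample. To make that loss negligible, it is necessary and sufficient that $w$ grow faster than $(4^{\log^*n}n)^{1/3}$. A corridor whose radius is 5% of the length allows a negligible loss exactly for the amplitudes $s=o(n/2^{\log^*n})$.

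### 4.3 The cost of a lock-step regularizing term

**Theorem 4.5 (Domination by the lock-step term).** *If a regularized alignment kernel $K=C+R$ is p.d. for every local kernel, then for every local kernel*
$$K\preceq nR.$$
*If $K$ is only assumed to be p.d. for the Gaussian kernel in every dimension, the conclusion holds for the Gaussian kernel. The factor $n$ cannot be decreased.*

The proof is given in Appendix B.3. The inequality means that every decision function of norm $1$ for $K$ is a decision function of norm at most $\sqrt n$ for $R$. Yet $R$ never compares samples taken at different times.

## 5 Consequences for classification

### 5.1 Tolerance and margin of regularized alignment kernels

Label a binary series by the parity of its number of rising edges:
$$y(A)=(-1)^{\#\{i\,:\,A_i=0,\ A_{i+1}=1\}}.$$
This label is invariant under warping. The *margin* of a p.d. kernel $K$ is the supremum of $\min_A y(A)f(A)/\sqrt{K(A,A)}$ over the functions $f$ of norm at most $1$ in its reproducing kernel Hilbert space.

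**Proposition 5.1.** *Let $K$ be a regularized alignment kernel that is p.d. for every local kernel, with $c_\pi\ge0$ and $\rho=H(1,\dots,1)>0$.*

*(i) If $H$ vanishes whenever one of its arguments does, as it does for (2), then for the symbolic kernel $\tau_1(K)\le n\,2^{-\lfloor(n-1)/2\rfloor}$.*

*(ii) For even $n$ and every local kernel on $\{0,1\}$, the margin of $K$ is at most $\sqrt n\,2^{-n/2}$.*

*Proof.* The weights are nonnegative, so $K(A,A)\ge\rho$.

(i) Consider the binary series that begin with $0$ and whose $(j+1)$-th run starts at time $2j$ or $2j+1$, for $1\le j\le\lfloor(n-1)/2\rfloor$, with no further runs. There are $N=2^{\lfloor(n-1)/2\rfloor}$ of them, and they are pairwise at amplitude at most $1$. On them $R$ is $\rho$ times the identity and $K\ge0$. Theorem 4.5 gives
$$N^2\tau_1(K)\le\rho^{-1}\sum_{A,B}K(A,B)\le nN.$$

(ii) Let $\chi_S(A)=(-1)^{\sum_{i\in S}A_i}$. Modulo $2$, the exponent of $y\chi_S$ is $\sum_{i<n}A_iA_{i+1}$ plus a linear form. Summing over $A_1$ gives a factor $2$, fixes $A_2$, and leaves a sum of the same type in $A_3,\dots,A_n$, up to sign. Hence $|\mathbb E\,y\chi_S|=2^{-n/2}$ for uniform $A$ and every $S$.

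The kernel $R$ is p.d. by Theorem 4.5, and it depends only on the set of positions where $A$ and $B$ differ. Thus $R(A,B)=\sum_Sr_S\chi_S(A)\chi_S(B)$ with $r_S\ge0$ and $\sum_Sr_S=\rho$. If $f$ achieves margin $\gamma>0$, then for independent uniform $A,B$,
$$\gamma\sqrt\rho\le\mathbb E\,y(A)f(A)\le\big(\mathbb E\,y(A)y(B)K(A,B)\big)^{1/2}\le(n\rho\,2^{-n})^{1/2}.\qquad\square$$

### 5.2 Discussion

The identity kernel, which is a look-up table, has margin $2^{-n/2}$ on this task. No choice of stiffness, corridor, nonnegative path weights or lock-step term improves on it by more than $\sqrt n$.

The task is nevertheless easy for elastic methods. Binary series have only $2n$ sequences of run values, so a nearest neighbor classifier with unconstrained DTW and $2n$ prototypes makes no error. The p.d. kernel $\mathbf 1[\Delta<\infty]$ has margin $(2n)^{-1/2}$.

These results do not contradict the accuracies reported in [1]. They concern worst-case tolerance and margin, and the classifiers of [1] rescale the kernel values nonlinearly before using them.

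## 6 Conclusion

We have determined, up to constants in the exponent, the tolerance to small warps of p.d. kernels that respect a corridor, and we have attained it with a recursion of cost $O(nw)$. The scheme of Marteau and Gibet loses an exponential factor even without a corridor, and reweighting its paths does not remove this loss.

Some limits should be kept in mind. The constants have not been optimized, and the factor $4^{\log^*w}$ matters only asymptotically. Theorem 4.1 restricts the support of a kernel, not the running time of arbitrary algorithms. The tolerance of $K^*$ is proved for the symbolic kernel, and we have not evaluated it on noisy data. The exact order of $\tau^*$ for amplitudes between $w/2^{\log^*w}$ and $w$ remains open.

## Appendix A: Indefiniteness of the displayed REDK recursion

For DTW costs, the two recursions displayed in Section 4 of [1] read
$$\begin{aligned}\mathcal C(p,q)&=\tfrac1c\,k_{pq}\big[\mathcal C(p-1,q)+\mathcal C(p-1,q-1)+\mathcal C(p,q-1)\big],\\ \mathcal C'(p,q)&=\tfrac1c\big[k_{pp}\,\mathcal C'(p-1,q)+\mathbf 1[p=q]\,k_{pp}\,\mathcal C'(p-1,q-1)+k_{qq}\,\mathcal C'(p,q-1)\big].\end{aligned}$$
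We use the usual DTW boundary convention. Both tables equal $1$ at $(0,0)$, and vanish at the other cells with $pq=0$ and outside the corridor.

**Proposition A.1.** *Let $k(x,y)=e^{-\nu(x-y)^2}$. For all $n\ge2$, $w\ge1$ and $c,\nu>0$, the kernel $\mathcal C(n,n)+\mathcal C'(n,n)$ is not p.d. on $\mathbb R^n$.*

*Proof.* By scaling, take $\nu=1$. Let $L(x,x')$ be the value of the kernel on $(x,0,\dots,0)$ and $(x',0,\dots,0)$.

Every term of $\mathcal C'$ contains $k_{11}$ once, and its other factors are constant. Every term of $\mathcal C$ contains $k_{11}$ once, and may contain further cells of the first row or of the first column, but not of both. Therefore
$$L(x,x')=e^{-(x-x')^2}\big(g(x)+g(x')\big),\qquad g(x)=\sum_{m=0}^{\min(w,n-1)}\beta_me^{-mx^2},\quad\beta_m>0.$$

Suppose that $L$ is p.d., and write it as an entire series $\sum L_{uv}x^u(x')^v$. Derivatives are limits of finite differences, so the finite sections of $(L_{uv})$ are positive semidefinite. Hence, for every complex $z$,
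$$0\le L(z,\bar z)=2e^{4(\operatorname{Im}z)^2}\operatorname{Re}g(z).$$
Liouville's theorem applied to $e^{-g}$ makes $g$ constant, a contradiction. $\square$

The failure is not only a boundary effect. Take $c=3$, no corridor and a constant series. Then $3\,\mathcal C(n,n)$ is the probability that a walk from $(1,1)$ with three equally likely steps visits $(n,n)$. Since $p-q$ is recurrent, $\sum_n\mathcal C(n,n)=\infty$.

The table $\mathcal C'$ forbids diagonal steps off the main diagonal. Any two consecutive steps contain such a step with conditional probability at least $2/9$, so $\mathcal C'(n,n)$ decays exponentially. The inequality of Theorem 4.5 thus fails for infinitely many $n$.

## Appendix B: Proofs of the main results

### B.1 Proof of Theorem 4.1

Let $\mathcal F(r,U)$ be the set of nondecreasing maps $f:\{0,\dots,r\}\to\{0,\dots,U\}$ with $f(0)=0$ and $f(r)=U$. Put
$$q_h=4^{h+2},\qquad r_0=16,\qquad r_{h+1}=q_{h+1}^{\,r_h}.$$

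**Lemma B.1.** *For every $h\ge0$ there are random pairs $(f,f')$ and $(g,g')$ in $\mathcal F(r_h,2^h)$, with $\|f-f'\|_\infty\le1$ and $\|g-g'\|_\infty=2^h$, such that every real function $\psi$ satisfies*
$$\mathbb E\big(\psi(g)-\psi(g')\big)^2\le3\,\mathbb E\big(\psi(f)-\psi(f')\big)^2.$$

*Proof.* Call $(f_1,\dots,f_q)$ a *chain* if there are points $z_0<\dots<z_q$ with $f_j(z_{j-1})=0$ and $f_j(z_j)=2^h$ for all $j$. Distinct members of a chain are at distance $2^h$.

Let $\operatorname{Var}$ denote the mean squared deviation of a finite list from its mean, and let $\bar x_j$ be the mean of $x_1,\dots,x_j$. We use Welford's updating identity
$$q\operatorname{Var}(x_1,\dots,x_q)=\sum_{j=2}^q\Big(1-\frac1j\Big)(x_j-\bar x_{j-1})^2.\tag{4}$$

We construct by induction a random chain of size $q_h$ and a random pair $(f,f')$ at distance at most $1$ such that, for every $\psi$,
$$\mathbb E\operatorname{Var}\big(\psi(f_1),\dots,\psi(f_{q_h})\big)\le\gamma_h\,\mathbb E\big(\psi(f)-\psi(f')\big)^2.\tag{5}$$
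For $h=0$, take $f_j(z)=\mathbf 1[z\ge j]$ for $1\le j\le16$, and let $f,f'$ be independent uniform members of this chain. Then (5) holds with $\gamma_0=1/2$.

*Folding.* Write $r=r_h$, $q=q_h$ and $q'=q_{h+1}$. Divide $I_0=[0,r_{h+1}]$ into $q'$ equal closed intervals, and repeat to depth $r$. A word $\omega\in\{1,\dots,q'\}^r$ selects nested intervals $I_1\supset\dots\supset I_r$, the last of length $1$.

For an integer $z$, let $d(z)$ be the number of $l\in\{1,\dots,r\}$ such that $z$ is interior to $I_l$. Define
$$T_\omega f(z)=\begin{cases}f(d(z))&\text{if }z\le\min I_r,\\2^{h+1}-f(d(z))&\text{if }z\ge\max I_r.\end{cases}$$
The function $d$ is nondecreasing to the left of $I_r$, nonincreasing to its right, and zero at both ends of $I_0$. Hence $T_\omega$ maps $\mathcal F(r_h,2^h)$ into $\mathcal F(r_{h+1},2^{h+1})$. It does not increase distances, and it has two further properties.

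* (a) If $f(l)=2^h$, then $T_\omega f$ depends only on $\omega_1,\dots,\omega_l$. Indeed, it equals $2^h$ in the interior of $I_l$. Elsewhere, both $d(z)$ and the side on which $z$ lies are determined by $I_1,\dots,I_l$.
* (b) If $f(l)=0$, then $T_\omega f$ equals $0$ at the left end of $I_{l+1}$ and $2^{h+1}$ at its right end, since $d\le l$ at both points.

*Induction step.* Draw a chain of level $h$, with its points $z_0<\dots<z_q$. Independently, draw a uniform word $\omega$, and an index $j\in\{2,\dots,q\}$ with probability $(1-1/j)/(q-\eta_q)$, where $\eta_q=\sum_{i\le q}1/i$. Let $\omega^a$ be $\omega$ with its letter in position $z_{j-1}+1$ replaced by $a$. The new chain is
$$\big(T_{\omega^a}f_j\big)_{a=1,\dots,q'}.$$
It is a chain by (b), its points being the endpoints of the $q'$ subintervals of $I_{z_{j-1}}$. The new pair is $(T_\omega f,T_\omega f')$, with $\omega$ independent of $(f,f')$.

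Put $x_i(\omega)=\psi(T_\omega f_i)$. For $i<j$ we have $f_i(z_{j-1})=2^h$, so by (a) the mean $\bar x_{j-1}(\omega^a)$ does not depend on $a$. A variance is at most the mean squared deviation from any constant. The variance of $\psi$ on the new chain is therefore at most
$$\frac1{q'}\sum_a\big(x_j(\omega^a)-\bar x_{j-1}(\omega^a)\big)^2.$$
For uniform $a$, the word $\omega^a$ is uniform. Averaging over $j$ and using (4), the expected variance is at most
$$\frac q{q-\eta_q}\;\mathbb E\operatorname{Var}\big(x_1(\omega),\dots,x_q(\omega)\big).$$
Applying (5) to $\psi\circ T_\omega$ for each $\omega$ gives (5) at level $h+1$, with $\gamma_{h+1}=\gamma_h/(1-\eta_{q_h}/q_h)$.

*Conclusion.* For $q\ge16$ we have $\eta_q\le1+\ln q\le\sqrt q$. Thus $\sum_h\eta_{q_h}/q_h\le\sum_h2^{-h-2}=1/2$, and $\gamma_h\le1$ for all $h$. Let $g,g'$ be two distinct uniform members of the chain. Then $\mathbb E(\psi(g)-\psi(g'))^2$ equals the left side of (5) multiplied by $2q_h/(q_h-1)\le3$. $\square$

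We now prove the theorem.

*Size.* We have $r_h\ge4h+12$, so $r_{h+1}^2=2^{(4h+12)r_h}\le2^{r_h^2}$. By induction $r_h^2\le\mathrm{tw}(h+4)$. For $h=\max(0,\log^*w-5)$ this gives $r:=r_h\le\max(16,w)\le16w$. Note that $r$ is even.

*One block.* Let $m=\lfloor w/(s2^h)\rfloor+1$ and $U=ms2^h$, so that $w<U\le2w$. Draw $i$ uniformly in $\{1,\dots,m\}$, and define two random pairs in $\mathcal F=\mathcal F(r,U)$:
$$F=s\big((m-i+1)f+(i-1)f'\big),\quad F'=s\big((m-i)f+if'\big),\qquad G=ms\,g,\quad G'=ms\,g'.$$
Then $\|F-F'\|_\infty\le s$ and $\|G-G'\|_\infty=U$. Lemma B.1 and the Cauchy–Schwarz inequality along the $m$ steps from $msf$ to $msf'$ give
$$\mathbb E\big(\psi(G)-\psi(G')\big)^2\le3m^2\,\mathbb E\big(\psi(F)-\psi(F')\big)^2.\tag{6}$$

Swap the members of each pair with probability $1/2$. Let $J_1,J_2$ be the resulting joint laws of $(F,F')$ and $(G,G')$, viewed as symmetric matrices indexed by $\mathcal F$. Let $\mu_1,\mu_2$ be their marginals. With $\mu=(\mu_1+\mu_2)/2$ and $\theta=1/(12m^2)$, put
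$$P_1=\tfrac14J_1+\operatorname{diag}\big(\mu-\tfrac14\mu_1\big),\qquad P_2=\theta J_2+\operatorname{diag}(\mu-\theta\mu_2).$$
Both are probability distributions on $\mathcal F\times\mathcal F$, and
$$\psi^\top P_1\psi=\mathbb E_\mu\psi^2-\tfrac18\mathbb E\big(\psi(F)-\psi(F')\big)^2,\qquad\psi^\top P_2\psi=\mathbb E_\mu\psi^2-\tfrac\theta2\mathbb E\big(\psi(G)-\psi(G')\big)^2.$$
Since $\mathbb E(\psi(F)-\psi(F'))^2\le4\mathbb E_{\mu_1}\psi^2\le8\mathbb E_\mu\psi^2$, we have $P_1\succeq0$. By (6), $P_1\preceq P_2$. Replacing one factor at a time gives $P_1^{\otimes N}\preceq P_2^{\otimes N}$ for every $N$.

*Many blocks.* Encode $F\in\mathcal F$ by $r$ runs, alternately of $0$'s and of $1$'s, the $z$-th having length $1+F(z)-F(z-1)$. This block has length $r+U\le18w$.

Let $N=\lfloor(n-1)/(18w)\rfloor$. Then $N\ge1$ and $n\le18w(N+1)\le36wN$. Encode $(F_1,\dots,F_N)$ by concatenating the blocks and padding with $0$'s to length $n$. Two encoded series have amplitude $\Delta=\max_i\|F_i-F'_i\|_\infty$.

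A pair drawn from $P_1^{\otimes N}$ always has $\Delta\le s$. A pair drawn from $P_2^{\otimes N}$ consists of equal series with probability $(1-\theta)^N$, and otherwise has $\Delta=U>w$. The Gram matrix of $\hat K$ on the encoded series is positive semidefinite, so
$$\tau_s(K)\le\operatorname{tr}\big(\hat KP_1^{\otimes N}\big)\le\operatorname{tr}\big(\hat KP_2^{\otimes N}\big)\le e^{-\theta N}+\varepsilon.$$
Finally $m\le2w/(s2^h)$, so $\theta N\ge4^hns^2/(1728w^3)$. The second inequality of the theorem follows from $1728\cdot4^5<2^{21}$. $\square$

### B.2 The cut weights and the proof of Theorem 4.3

A *clock* is a nondecreasing map $Q:\mathbb R\to\mathbb Z$ with finitely many jumps. Two clocks are *$\epsilon$-close* if $Q(u)\le Q'(u+\epsilon)$ and $Q'(u)\le Q(u+\epsilon)$ for all $u$.

Put $L_0=1$ and $L_h=2L_{h-1}+2(h+1)$, so that $L_h=7\cdot2^h-2h-6$. A clock is *$h$-admissible* if $Q(L_h)-Q(-L_h)\le\mathrm{tw}(h)$.

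**Lemma B.2.** *To each $h$-admissible clock $Q$ one can assign a distribution $p_Q$ on the integers of $[Q(-L_h),Q(L_h)]$, depending only on the restriction of $Q$ to $[-L_h,L_h]$, such that $\epsilon$-close admissible clocks satisfy*
$$\sum_x\sqrt{p_Q(x)p_{Q'}(x)}\ \ge\ 1-4\epsilon^2\sum_{i=1}^{h+1}i^{-2}\ \ge\ 1-7\epsilon^2.$$

*Proof.* We use induction on $h$, and write $L=L_h$ and $\delta=h+1$. For $v\ge0$, let $J(v)$ be the set of integers in $[Q(-v),Q(v)]$. For a set $E$, let
$$e(E)=\inf\{v\ge0:J(v)\cap E\ne\emptyset\}\in[0,\infty].$$
If $Q$ and $Q'$ are $\epsilon$-close, then $J(v)\subset J'(v+\epsilon)$. Hence $e'(E)\le e(E)+\epsilon$, and symmetrically.

*Choice of a scale.* We first draw an integer $l\ge0$ such that
$$|J(\delta)|\le2^{l+1}\qquad\text{and}\qquad|J(L-\delta)|\ge2^l.\tag{7}$$
For $h=0$, take $l=0$.

For $h\ge1$, let $D(v)=\lfloor\log_2|J(v)|\rfloor$ for $v\ge0$, and $D(v)=0$ for $v<0$. The clock $\tilde D(u)=D(u+\delta+L_{h-1})$ is $(h-1)$-admissible, because $u\in[-L_{h-1},L_{h-1}]$ corresponds to $v\in[\delta,L-\delta]$, where $|J(v)|\le\mathrm{tw}(h)+1$. Draw $l$ from $p_{\tilde D}$. Then $D(\delta)\le l\le D(L-\delta)$, which gives (7). If $Q,Q'$ are $\epsilon$-close, so are $\tilde D,\tilde D'$.

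*Choice of a point.* Given $l$, define for each multiple $x$ of $2^l$
$$\alpha(x)=\max\Big(0,\ \min\big\{\delta-e([x-2^l,x+2^l]),\ L-e(\{x\})\big\}\Big).$$

If $\alpha(x)>0$, then $x\in J(L)$ and $x$ is within $2^l$ of $J(\delta)$. By (7), these $x$ lie in an interval of length less than $4\cdot2^l$, so there are at most four of them.

Also by (7), $J(L-\delta)$ contains $2^l$ consecutive integers that include $Q(0)$. One of them is a multiple $x$ of $2^l$, and it has $\alpha(x)=\delta$. Hence $\|\alpha\|_2\ge\delta$.

Draw $x$ with probability $\alpha(x)^2/\|\alpha\|_2^2$, and let $p_Q$ be the law of $x$ after both draws.

*Stability.* Let $Q,Q'$ be $\epsilon$-close, and let $l$ have positive probability for both. Then $|\alpha(x)-\alpha'(x)|\le\epsilon$ for all $x$, and at most eight of these differences are nonzero. Thus
$$\frac{\langle\alpha,\alpha'\rangle}{\|\alpha\|_2\|\alpha'\|_2}\ge1-\frac{\|\alpha-\alpha'\|_2^2}{2\|\alpha\|_2\|\alpha'\|_2}\ge1-\frac{4\epsilon^2}{\delta^2}.$$
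This settles $h=0$. For $h\ge1$, let $p(l,x)$ and $p'(l,x)$ be the joint laws of the two draws. By the Cauchy–Schwarz inequality,
$$\sum_x\sqrt{p_Q(x)p_{Q'}(x)}\ge\sum_{l,x}\sqrt{p(l,x)p'(l,x)}\ge\sum_l\sqrt{p_{\tilde D}(l)p_{\tilde D'}(l)}-\frac{4\epsilon^2}{\delta^2}.$$
The induction hypothesis completes the proof. $\square$

*The cut weights.* Let $h=\log^*w$ and $\sigma=(b-1)/(2L_h)$, and let $u_m$ be the midpoint of $W_m$. For $\xi\in[0,1)$ and real $t$, put
$$S_\xi(t)=\Big\lfloor\xi+\sum_{1\le i\le\min(t,n)}(1-\kappa_i)\Big\rfloor,\qquad Q_m(u)=S_\xi(u_m+\sigma u).$$
The values $u=\pm L_h$ correspond to the two ends of $W_m$, and $S_\xi$ increases by $0$ or $1$ at each integer. Hence $Q_m$ is $h$-admissible, and every $x$ in the support of $p_{Q_m}$ equals $S_\xi(i)$ for some $i\in W_m$.

Give weight $\sqrt{p_{Q_m}(x)}$ to the first such $i$, and weight $0$ to all positions not so chosen. The cut weight $a_m(i)$ is the average of this weight over $\xi\in[0,1)$.

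The weights lie in $[0,1]$ and depend on $\xi$ and $\kappa$ only through $(S_\xi(i))_{i\in W_m}$. A small change of $\kappa$ alters this list only for a set of $\xi$ of small measure. Hence $a_m(i)$ is continuous in $\kappa$.

*Proof of (i).* Let $\varphi$ be a feature map of $k$, and adjoin a unit vector $\#$ orthogonal to its range. In the tensor algebra, with tensors of different degrees orthogonal, set $\Phi^0_0=1$ and $\Phi^m_0=0$ for $m\ge1$. Define $\Phi^m_i=\Phi^m_i(A)$ by
$$\Phi^m_i-\kappa_i\Phi^m_{i-1}=(1-\kappa_i)\,\Phi^m_{i-1}\otimes\varphi(A_i)+a_m(i)\,\Phi^{m-1}_i\otimes\#,\tag{8}$$
without the last term for $m=0$.

Taking the inner product of (8) for $(A,i)$ with (8) for $(B,j)$ shows that $\langle\Phi^m_i(A),\Phi^m_j(B)\rangle$ satisfies (3). The boundary values agree because $\kappa_1=\kappa'_1=0$. Thus
$$K^*(A,B)=\langle\Phi^M_n(A),\Phi^M_n(B)\rangle$$
is p.d. The vector $\Phi^M_n(A)$ is a nonnegative, nontrivial combination of unit tensors with nonnegative inner products, so $K^*(A,A)>0$. Continuity follows from that of the cut weights.

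For $m\ge1$, the entry $G_m(i,j)$ vanishes unless $i,j>(m-1)b$. Moreover, $G_m$ is needed only for $i,j\le(m+1)b$. The computation therefore uses $M+1$ tables of side at most $2b\le w$. These lie inside the corridor and cost $O(nw)$ in total.

In each window, at most $b+1$ lists $(S_\xi(i))_{i\in W_m}$ occur as $\xi$ varies. For each list, one pass over the jumps of the clock yields $D$ and the required values of $e$. The deeper clocks span $O(\log b)$ values, and each scale has at most four candidate points. One list thus costs $O(b)$, and all the cut weights cost $O(Mb^2)=O(nw)$.

*Proof of (ii).* For the symbolic kernel, $1-\kappa_i$ is $1$ at the start of a run and $0$ elsewhere. So $S_\xi(t)$ counts the runs started by time $t$, whatever $\xi$. Expanding (8) gives
$$\Phi^M_n(A)=\sum_{x_1,\dots,x_M}\ \prod_m\sqrt{p_{Q_m}(x_m)}\ \cdot\ \mathbf e(x_1,\dots,x_M).$$
Here $\mathbf e(x_1,\dots,x_M)$ is the tensor of the run values of $A$, with the $m$-th symbol $\#$ inserted after the $x_m$-th value. Tensors of distinct words are orthonormal. Hence $K^*(A,B)=0$ if $\Delta(A,B)=\infty$, and otherwise
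$$K^*(A,B)=\prod_{m=1}^M\ \sum_x\sqrt{p_{Q_m}(x)\,p_{Q'_m}(x)}.\tag{9}$$
In particular $K^*(A,A)=1$.

Suppose that (9) is nonzero. Then there are cuts $i_m,i'_m\in W_m$ by which $A$ and $B$ have started equally many runs. Put $i_0=i'_0=0$ and $i_{M+1}=i'_{M+1}=n$. For each $j$ there is one $m$ with $t_j\in(i_m,i_{m+1}]$ and $t'_j\in(i'_m,i'_{m+1}]$. Both times lie in $((m-1)b,(m+1)b]$, so $|t_j-t'_j|<2b\le w$. Thus $K^*$ is $w$-confined.

If $\Delta(A,B)\le s$, the clocks $Q_m$ and $Q'_m$ are $\epsilon$-close with $\epsilon=s/\sigma$. Since $b-1\ge w/4$, we have $\epsilon\le56\cdot2^hs/w$. The assumption on $s$ gives $7\epsilon^2\le1/2$. Using (9), Lemma B.2 and $M\le4n/w$, we obtain
$$K^*(A,B)\ge(1-7\epsilon^2)^M\ge e^{-14M\epsilon^2}\ge\exp(-56^3\Lambda)\ge\exp(-2^{18}\Lambda).\qquad\square$$

### B.3 Proof of Theorem 4.5

Fix the local kernel $k$. Under either hypothesis, $K$ is p.d. for the local kernel $k(x,x')e^{-\|v-v'\|^2}$ on $X\times\mathbb R^d$, for every $d$. This is all we use.

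*Step 1: damping.* For $z,z'\in(0,1]^n$, let $K_{z,z'}(A,B)$ be the value of (1) when each $k_{ij}$ is replaced by $z_iz'_jk_{ij}$. We claim that this is a p.d. kernel in the pairs $(A,z)$.

Take finitely many pairs with real coefficients. Make $N$ copies of each pair and divide its coefficient by $N$. To the $i$-th sample of each copy append a vector $v$ with $\|v\|^2=-\ln z_i$, all these vectors being mutually orthogonal. Between any two different copies, the local kernel values are $z_iz'_jk_{ij}$. The resulting quadratic form is nonnegative and differs from the desired one by $O(1/N)$. Letting $N\to\infty$ proves the claim.

*Step 2: the lock-step term.* Apply Step 1, on $X\times\mathbb R$, to the series $((x,t),(x,2t),\dots,(x,nt))$, and let $t\to\infty$. Every path in $C$ has an off-diagonal cell, so its term tends to $0$. Hence $(z,z')\mapsto H(z_1z'_1,\dots,z_nz'_n)$ is p.d.

We use the multivariate Bernstein–Widder theorem [18, Ch. 4]: if $\phi$ is bounded and continuous on $[0,\infty)^n$ and $\phi(t+t')$ is a p.d. kernel, then $\phi$ is the Laplace transform of a finite positive measure $\mu$ on $[0,\infty)^n$. With $z_i=e^{-t_i}$, it gives
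$$H(z)=\int z^\lambda\,d\mu(\lambda),\qquad z^\lambda=\prod_iz_i^{\lambda_i}.$$
By continuity this holds on all of $[0,1]^n$, with $0^0=1$.

*Step 3: separating the degrees.* Fix series $A^1,\dots,A^p$ and real numbers $\alpha_1,\dots,\alpha_p$. For a function $\Gamma$ of two series, write $[\Gamma]=\sum_{u,v}\alpha_u\alpha_v\Gamma(A^u,A^v)$. Put
$$\rho(\lambda)=\Big[\prod_ik_{ii}^{\lambda_i}\Big],\qquad\gamma_\pi=c_\pi\Big[\prod_{(i,j)\in\pi}k_{ij}\Big].$$
Then $\rho$ is bounded, $[R]=\int\rho\,d\mu$ and $[C]=\sum_\pi\gamma_\pi$.

Let $\ell(\pi)$ and $\ell'(\pi)$ be the vectors that count the cells of $\pi$ in each row and in each column. For a finite sum $g(\lambda)=\sum_z\beta_zz^\lambda$, Step 1 with coefficients $\alpha_u\beta_z$ gives
$$\int g^2\rho\,d\mu+\sum_\pi g(\ell(\pi))\,g(\ell'(\pi))\,\gamma_\pi\ge0.\tag{10}$$

These functions $g$ include all polynomials in $e^{-\lambda_1},\dots,e^{-\lambda_n}$, and (10) passes to bounded pointwise limits. For any point $\ell$, the polynomials
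$$\Big(1-\frac1n\sum_i(e^{-\lambda_i}-e^{-\ell_i})^2\Big)^N$$
converge boundedly to $\mathbf 1[\lambda=\ell]$. Therefore (10) holds for every $g$ that is constant outside a finite set.

*Step 4: coloring.* A non-diagonal path has more than $n$ cells, so both $\ell(\pi)$ and $\ell'(\pi)$ have an entry at least $2$. Color each of these finitely many vectors by the index of its first such entry. Give color $1$ to every other point of $[0,\infty)^n$.

The vectors $\ell(\pi)$ and $\ell'(\pi)$ have different colors. Indeed, $\pi$ follows the diagonal up to some cell $(i,i)$, and then steps to $(i,i+1)$ or to $(i+1,i)$. All earlier rows and columns have one cell. Exactly one of row $i$ and column $i$ has more than one cell.

Let $E_1,\dots,E_n$ be the color classes. Sum (10) over the functions $g=\mathbf 1_{E_a}-\mathbf 1_{E_{a'}}$ with $a<a'$. At every point the values $g^2$ add up to $n-1$. For two points of different colors the products $g(\ell)g(\ell')$ add up to $-1$. We obtain $(n-1)[R]-[C]\ge0$, which is $K\preceq nR$.

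*Optimality.* Let $A^{(u)}$ be the series of length $n+1$ obtained by repeating the $u$-th sample of $A$. The kernel
$$K(A,B)=\sum_{u,v=1}^n\ \prod_{l=1}^{n+1}k\big(A^{(u)}_l,B^{(v)}_l\big)$$
is p.d. for every local kernel, with feature map $\sum_u\bigotimes_l\varphi(A^{(u)}_l)$. The terms with $u=v$ are lock-step, and the others are products along non-diagonal alignment paths. On a constant series, $K(A,A)=n^2$ and $R(A,A)=n$. $\square$
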